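\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Shallow Exploration with Stale and Refreshed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural-linear bandit algorithms explore in the last layer of a network that is retrained from time to time. After a retraining, the features of past observations can be left stale, as in Neural-LinUCB, or refreshed, as in Neural-Linear. Refreshing is usually regarded as the ideal. We show that it can be much worse. Suppose that contexts are i.i.d.\ and that the $d$-dimensional representation stays within $\eps$ of one in which the reward is linear. For both choices, and for every ridge parameter between $1$ and the horizon $T$, we determine the worst-case regret of UCB up to logarithmic factors. With the best ridge parameter, the representation error costs $\eps\sqrt d\,T$ with stale features and $\sqrt{\eps d}\,T$ with refreshed features, and no exploration rule based on the refreshed statistics does better. With unit ridge, one gradient step that moves the features by $O(T^{-1/2})$ can give the refreshed algorithm linear regret while the stale algorithm keeps regret $\tilde O(\sqrt T)$.
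\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly sees a set of arms described by raw inputs, plays one, and observes its reward. If the reward is linear in $d$ known features, LinUCB has regret $\tilde O(d\sqrt T)$ over $T$ rounds \citep{abbasi}. If good features are not known, a neural network can learn them. Exploring over all the weights of the network \citep{zhou} is expensive, so a popular alternative runs a linear bandit algorithm on the last hidden layer. Neural-Linear \citep{riquelme} does this with Thompson sampling. Neural-LinUCB \citep{xu} does it with upper confidence bounds (UCB), under the name \emph{shallow exploration}.

\citet{xu} present the exploration rule as the difference between these two algorithms. There is a second difference, contained in one subscript. Write $\phi(x;w)$ for the last hidden layer. At time $t$, Neural-LinUCB represents the $i$-th observation by $\phi(x_i;w_{i-1})$, the feature it had when it was played. Neural-Linear uses $\phi(x_i;w_t)$, the feature given by the latest network. We call the first choice \emph{stale} and the second \emph{refreshed}. Staleness looks like a shortcut, and methods have been designed to imitate refreshing when memory is limited \citep{zahavy,nabati}. To our knowledge, nobody has asked which choice tolerates a larger representation error.

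In this paper we answer that question in the model of \citet{xu}, where the network approximates an unknown feature map in which the reward is linear. The stale choice wins by a polynomial factor. In fixed dimension, \emph{refreshed features with error $\eps$ behave like stale features with error $\sqrt\eps$}. The reason is that a stale feature is fixed before its reward is drawn, whereas a refreshed feature comes from a network that has been trained on that reward.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We determine the worst-case regret of both algorithms, up to logarithmic factors, as a function of $d$, $T$, the representation error $\eps$ and the ridge parameter $\lambda$ (Theorem~\ref{thm:main} and Table~\ref{tab}). The upper bounds allow any training procedure, and they cover the range in which the algorithms' confidence sets are invalid.
\item We show that ordinary training can cause the failure of refreshing. On a two-dimensional instance, every small update by kernel gradient descent that lowers the training loss enough makes the refreshed algorithm play a bad arm for the rest of the run (Theorem~\ref{thm:train}).
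\item We prove a lower bound $\tilde\Omega(\min\{T,\sqrt{\eps d}\,T\})$ for every rule that reads the rewards through the refreshed least-squares statistics, including Thompson sampling (Theorem~\ref{thm:any}). If the representation converges at the rate $t^{-1/2}$, the optimal regret in fixed dimension is $\tilde\Theta(\sqrt T)$ with stale statistics and $\tilde\Theta(T^{3/4})$ with refreshed ones (Corollary~\ref{cor}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case regret up to logarithmic factors. Each entry is capped at $T$. The upper right entry is essentially known from misspecified linear bandits.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & $\lambda=1$ & best $\lambda$\\
\midrule
Stale & $d\sqrt T+\eps^2T^{3/2}$ & $d\sqrt T+\eps\sqrt d\,T$\\
Refreshed & $d\sqrt T+\eps\sqrt d\,T^{3/2}$ & $d\sqrt T+\sqrt{\eps d}\,T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

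The closest work is the analysis of the stale algorithm by \citet{xu}, on which \citet{bui} build. It uses a step size so small that the features barely move. It controls the bias through Lemma A.5 of the first arXiv version, which bounds $\|(\lambda I+\sum_{i\le t}z_iz_i^\top)^{-1}\sum_{i\le t}z_i\zeta_i\|$ by $2d\max_i|\zeta_i|$. That bound does not hold: for $d=\lambda=1$, $z_i=t^{-1/2}$ and $\zeta_i=1$, the left side is $\sqrt t/2$. This growth is the source of our term $\eps^2T^{3/2}$. We use none of their lemmas.

With stale features, the last layer faces a misspecified linear bandit. Enlarging the confidence radius according to $\eps$ gives regret $\tilde O(d\sqrt T+\eps\sqrt d\,T)$, and the second term is unavoidable \citep{lsw,du}. \citet{foster} reach this rate for unknown $\eps$ with a different algorithm. \citet{lsw} also show that the usual radius can fail under adversarial contexts. Our stale lower bound borrows their device of many short feature vectors whose errors add up. Our upper bound compares each policy with its predecessors, in the spirit of their analysis of phased elimination. \citet{benyahmed} analyze LinUCB without valid confidence sets by another route, the curvature of the action set. None of these works changes a feature after its reward has been seen. Representation selection does so, and pays for it with a union bound over a finite class \citep{tirinzoni}. That bound is vacuous for a class that can memorize the data.

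Several related phenomena are known outside bandits. Reusing data to fit a nuisance function causes a bias that sample splitting removes \citep{chernozhukov}, and staleness can be read as sequential sample splitting. Total least squares adjusts the covariates to fit the labels and acts as a negative ridge penalty \citep{golub}. Small adversarial shifts of all data points are studied in robust statistics \citep{zhu}, and \citet{ober} document overfitting of learned features under a Bayesian output model. \citet{wilson} and \citet{calvo} compare last-layer uncertainty with full-network uncertainty, which is a separate question from ours.

\medskip\noindent\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, the standard basis is $e_1,\dots,e_d$, and $\|u\|_A=\sqrt{u^\top Au}$. We set $\ell=\log(1+4T)$, so that $\sum_{t=1}^T1/t\le\ell$. The symbols $C_0,C_1,\dots$ denote positive absolute constants, which we do not optimize. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$.

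\section{Preliminaries}

\subsection{Contextual bandits}

In round $t=1,\dots,T$ the agent sees a context $s_t=(x_{t,1},\dots,x_{t,K})$ of raw inputs. It plays one of them, denoted $x_t$, and receives $\hat r_t=r(x_t)+\xi_t$. The noise $\xi_t$ has mean zero given the past, the context and the choice. The regret is
\[
R_T=\E\sum_{t=1}^T\Big(\max_k r(x_{t,k})-r(x_t)\Big).
\]
Let $\mathcal F_t$ contain everything that happens before $s_{t+1}$ is drawn, including any randomness used in training.

\subsection{Deep representations}\label{sec:rep}

Let $\phi_t=\phi(\cdot;w_t)$ be the $\R^d$-valued representation available after round $t$. We require only that it be $\mathcal F_t$-measurable. The architecture, the loss and the retraining times are arbitrary.

One result concerns a specific kind of training. Given a last-layer weight $v\in\R^d$ and $H$ observations, consider the loss
\begin{equation}\label{eq:loss}
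\mathcal L(\phi)=\sum_{i=1}^H\big(v^\top\phi(x_i)-\hat r_i\big)^2 .
\end{equation}
A step of \emph{kernel gradient descent}, with scalar kernel $k$ and step size $\eta$, is
\begin{equation}\label{eq:kgd}
\phi\leftarrow\phi+2\eta\sum_{i=1}^Hk(\cdot,x_i)\big(\hat r_i-v^\top\phi(x_i)\big)\,v .
\end{equation}
This is the form that training takes for an infinitely wide network with $d$ linear outputs \citep{jacot}. Any number of such steps changes $\phi$ to $\phi+g\,v$ for a scalar function $g$. The simplest example is an \emph{embedding table}: each input carries an identifier $\omega$, such as a user name, and the network adds a trainable vector $w_\omega$ to the feature. Gradient descent on the table is exactly \eqref{eq:kgd}, where $k(x,x')$ indicates that $x$ and $x'$ have the same identifier.

\section{Stale Features and Refreshed Features}

After round $t$, the agent represents observation $i\le t$ by
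\[
z_{t,i}=\phi_{i-1}(x_i)\quad\text{(stale)}\qquad\text{or}\qquad z_{t,i}=\phi_t(x_i)\quad\text{(refreshed)}.
\]
In either case it forms the ridge statistics
\begin{equation}\label{eq:stats}
A_t=\lambda I+\sum_{i=1}^tz_{t,i}z_{t,i}^\top,\qquad b_t=\sum_{i=1}^tz_{t,i}\hat r_i,\qquad\theta_t=A_t^{-1}b_t .
\end{equation}
In round $t+1$ it plays the arm with the largest index
\[
U_t(x)=\theta_t^\top\phi_t(x)+\alpha\,\sigma_t(x),\qquad\text{where }\sigma_t(x)=\|\phi_t(x)\|_{A_t^{-1}},
\]
breaking ties by a fixed rule. This defines the \emph{stale algorithm} and the \emph{refreshed algorithm}. Throughout, we take $1\le\lambda\le T$ and
\[
\alpha=8\sqrt{d\ell}+4\sqrt\lambda .
\]
Up to constants this is the usual radius for a well-specified linear model. It does not involve the representation error.

\medskip\noindent\textbf{Comparison with Neural-LinUCB.} The stale algorithm is Algorithm 1 of \citet{xu}, with the training routine left open and a radius of the same form evaluated at the horizon. It updates $(A_t,b_t)$ in time $O(d^2)$ per round. The refreshed algorithm must also pass all past inputs through the network after each retraining.

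\medskip\noindent\textbf{Comparison with Neural-Linear.} To cover other ways of exploring, we define a \emph{last-layer rule}. This is any randomized rule whose choice in round $t+1$ depends only on its past actions, the offered features $\phi_i(x_{i+1,k})$ for $i\le t$, and the statistics $(A_i,b_i,\sum_{j\le i}\hat r_j^2)$ for $i\le t$. The class includes UCB with any tuning and $\epsilon$-greedy play. It also includes Thompson sampling from a Bayesian linear regression with unknown noise variance, which is how Neural-Linear explores.

\section{Main Theory}

We begin with three assumptions.

\begin{assumption}\label{a:lin}
There are $\theta^*\in\R^d$ and a map $\psi$ with $r(x)=\theta^{*\top}\psi(x)$, $\|\theta^*\|\le1$ and $\|\psi(x)\|\le1$ for all $x$. Moreover $|\hat r_t|\le1$.
\end{assumption}

This is the reward model of \citet[Section 3]{xu}, with bounded rewards. The agent knows neither $\theta^*$ nor $\psi$.

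\begin{assumption}\label{a:rep}
There are numbers $\eps_t\le1$ with $\|\phi_t(x)-\psi(x)\|\le\eps_t$ for all $x$ and all $0\le t<T$.
\end{assumption}

A constant $\eps_t=\eps$ describes a good initial network that is fine-tuned a little. A decreasing $\eps_t$ describes a representation that is being learned.

\begin{assumption}\label{a:iid}
The contexts are identically distributed, and $s_{t+1}$ is independent of $\mathcal F_t$.
\end{assumption}

A fixed action set is a special case. An \emph{$\eps$-instance} is a bandit with any finite number of arms, together with a procedure that produces the $\phi_t$, such that the three assumptions hold with $\eps_t=\eps$. For convenience we assume from now on that $T$ is even and $d\ge2$.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$, and define
\begin{align*}
B&=\min\Big\{T,\ \alpha\sqrt{dT}+\eps\sqrt d\,T+\frac{\eps^2T^{3/2}}{\sqrt\lambda}\Big\}&&\text{for the stale algorithm},\\
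B&=\min\Big\{T,\ \alpha\sqrt{dT}+\frac{\eps\sqrt d\,T^{3/2}}{\sqrt\lambda}\Big\}&&\text{for the refreshed algorithm}.
\end{align*}
For each algorithm, the supremum of $R_T$ over all $\eps$-instances lies between $C_0\ell^{-1/2}B$ and $C_1\ell^{3/2}B$.
\end{theorem}

\begin{remark}
The quantity $\eps T$ is the geometric mean of $\sqrt{\lambda T}$ and $\eps^2T^{3/2}/\sqrt\lambda$. So for fixed $d$ the two rates, before capping at $T$, are
\[
\sqrt{\lambda T}+\eps^2\,T^{3/2}/\sqrt\lambda\quad\text{(stale)},\qquad\sqrt{\lambda T}+\eps\,T^{3/2}/\sqrt\lambda\quad\text{(refreshed)}.
\]
For every $\lambda$, refreshing replaces $\eps$ by $\sqrt\eps$. At $\lambda=1$, the value used in the experiments of \citet{xu}, the stale algorithm keeps regret $\tilde O(\sqrt T)$ up to $\eps=T^{-1/2}$ and reaches linear regret at $\eps=T^{-1/4}$. The corresponding thresholds for the refreshed algorithm are $T^{-1}$ and $T^{-1/2}$. The right column of Table~\ref{tab} comes from $\lambda=\max\{1,\eps^2T\}$ and $\lambda=\max\{1,\eps T\}$, respectively.
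\end{remark}

The supremum in Theorem~\ref{thm:main} allows hostile training procedures. The next result shows that gradient descent is enough to separate the two algorithms.

\begin{theorem}\label{thm:train}
Let $d=2$, $H=T/2$, $7\alpha/\sqrt T\le\Delta\le10^{-3}$ and $0<\tau\le10^{-5}\sqrt{\lambda/T}$. There is a two-armed bandit satisfying Assumptions~\ref{a:lin} and~\ref{a:iid} with the following properties. Let $\phi_t=\psi$ for $t<H$, and let $v$ be the ridge estimate computed from the first $H$ rounds with features $\psi$. Let $\phi_t=\psi+g\,v$ for $t\ge H$, where $g$ is any $\mathcal F_H$-measurable function with $|g|\le\tau$.
\begin{enumerate}
\item[(a)] The stale algorithm has $R_T\le C_2\alpha\sqrt{T\ell}$.
\item[(b)] If $\mathcal L(\psi)-\mathcal L(\phi_H)\ge2000\Delta\sqrt{\lambda T}$ with probability at least $1/2$, then the refreshed algorithm has $R_T\ge\Delta T/144$.
\item[(c)] One gradient step of size $\tau/2$ on an embedding table initialized at zero has $|g|\le\tau$. With probability at least $1/2$, it lowers $\mathcal L$ by at least $\tau T/128$.
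\end{enumerate}
\end{theorem}

\begin{remark}
Take $\lambda=1$, $\tau=10^{-5}T^{-1/2}$ and $T$ large. By (c), part (b) applies with a constant $\Delta$. One small gradient step, which changes the feature of no future input, then gives the refreshed algorithm linear regret. The proof shows why. Training adds a term $QA_t^{-1}v$ to $\theta_t$, where $Q$ is at least half the decrease of the loss. The ridge penalty contributes $-\lambda A_t^{-1}\theta^*$, so the new term acts as a large negative ridge penalty.
\end{remark}

One might hope to repair the refreshed algorithm by exploring differently. The next theorem shows that nothing improves on raising $\lambda$.

\begin{theorem}\label{thm:any}
For every $\eps\in(0,1]$ and every last-layer rule that uses refreshed statistics, there is an $\eps$-instance with at most $d$ arms on which
\[
R_T\ge C_3\,T\min\big\{1,\sqrt{\eps d/\ell}\big\}.
\]
\end{theorem}

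The usual argument for refreshing is that later representations are better. The separation survives in that situation too.

\begin{corollary}\label{cor}
Fix $d$ and $\gamma\in(0,1/2]$, and let the three assumptions hold with $\eps_t=(t+1)^{-\gamma}$. The minimax regret of last-layer rules is $\tilde\Theta(T^{1-\gamma})$ with stale statistics and $\tilde\Theta(T^{1-\gamma/2})$ with refreshed statistics.
\end{corollary}

\begin{remark}\label{rem:scope}
These results have three limits. First, Assumption~\ref{a:rep} makes one weight $\theta^*$ suit all the representations. If training rotates the features by a large angle, refreshing is unaffected and stale statistics can be useless. Second, the refreshed lower bounds need a network that can memorize individual inputs, as overparameterized networks can. Third, the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:any} use worst-case representations, which in the refreshed case may change in every round. Only Theorem~\ref{thm:train} concerns a specific training method.
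\end{remark}

\section{Conclusions}

We compared the two ways of storing past observations in shallow exploration and found their worst-case regret up to logarithmic factors. When the representation stays near a correct one, keeping the old features is both cheaper and polynomially more robust than recomputing them. It remains open to obtain this robustness efficiently under large changes of representation, and to measure the effect in networks used in practice.

\appendix

\section{Proof of the Main Theory}

We first state six lemmas, whose proofs are in Appendix~\ref{app:lemmas}. Write $\psi_i=\psi(x_i)$ and $V_t=\lambda I+\sum_{i\le t}\psi_i\psi_i^\top$. The first lemma is deterministic. It isolates the one term in which the two algorithms differ.

\begin{lemma}\label{l:dec}
Let $E_t=(\sum_{i\le t}\|z_{t,i}-\psi_i\|^2)^{1/2}$. Under Assumption~\ref{a:lin},
\[
\theta_t=\theta^*+A_t^{-1}\sum_{i\le t}z_{t,i}\xi_i+h_t\qquad\text{with}\quad\|h_t\|_{A_t}\le\sqrt\lambda+E_t .
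\]
Moreover $\big|\|u\|_{A_t}-\|u\|_{V_t}\big|\le E_t\|u\|$ for all $u\in\R^d$.
\end{lemma}

The next three lemmas hold under Assumptions~\ref{a:lin} and~\ref{a:rep}. For the refreshed algorithm they also require
\begin{equation}\label{eq:small}
(t+1)\eps_t^2\le\lambda\qquad\text{for all }t<T .
\end{equation}

\begin{lemma}\label{l:conf}
With probability at least $1-1/T$, we have $|\theta_t^\top\phi_t(x)-r(x)|\le\eps_t+\rho_t\sigma_t(x)$ for all $x$ and all $t<T$, where
\[
\rho_t=\frac\alpha2+\Big(\sum_{i<t}\eps_i^2\Big)^{1/2}\quad\text{(stale)},\qquad\rho_t=\frac\alpha2+\frac{2t\eps_t}{\sqrt\lambda}\quad\text{(refreshed)}.
\]
\end{lemma}

The widths along the run are square summable, and the width of any input is almost nonincreasing in time.

\begin{lemma}\label{l:width}
Let $\Gamma=26d\ell$. Both algorithms satisfy $\sum_{t<T}\sigma_t(x_{t+1})^2\le\Gamma$. They also satisfy $\sigma_t(x)\le4\sigma_i(x)+(\eps_i+\eps_t)/\sqrt\lambda$ for all $x$ and all $i\le t<T$.
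\end{lemma}

As long as the radius is valid, the standard argument for optimism applies.

\begin{lemma}\label{l:opt}
If $n\le T$ and $\rho_t\le\alpha$ for all $t<n$, then $R_n\le2\sum_{t<n}\eps_t+2\alpha\sqrt{\Gamma n}+2n/T$.
\end{lemma}

The following lower bound is due to \citet{du} and \citet{lsw}. We restate it in our model.

\begin{lemma}\label{l:needle}
For every last-layer rule there is an $\eps$-instance with a constant representation on which $R_T\ge\frac T2\min\{1,\eps\sqrt{d/(8\ell)}\}$.
\end{lemma}

The last lemma shows that a small change of all the features can hide a few altered rewards exactly.

\begin{lemma}\label{l:mask}
Let $a_1,\dots,a_t\in\{1,\dots,d\}$ and $\psi_i=\Delta e_{a_i}$ with $\Delta>0$. Let $y\in\{\pm1\}^t$ satisfy $\sum_k|\sum_{i:a_i=k}y_i|\le t/4$. Fix $j$, and obtain $\hat r$ from $y$ by changing $D\le t/20$ entries with $a_i=j$ from $-1$ to $+1$. Then there are $z_1,\dots,z_t\in\R^d$ such that
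\[
\|z_i-\psi_i\|\le\frac{22\Delta D}t,\qquad\sum_iz_iz_i^\top=\sum_i\psi_i\psi_i^\top,\qquad\sum_iz_i\hat r_i=\sum_i\psi_iy_i .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

We always have $R_T\le2T$. For the refreshed algorithm, $\eps^2T>\lambda$ implies $B=T$, so we may assume $\eps^2T\le\lambda$, which gives \eqref{eq:small}. Set $\mu=\eps$ for the stale algorithm and $\mu=2\eps\sqrt{T/\lambda}$ for the refreshed one. In both cases $\eps\le\mu$ and $\rho_t\le\alpha/2+\mu\sqrt t$.

Let $n=\lceil\alpha^2/(4\mu^2)\rceil$. Then $\rho_t\le\alpha$ for $t<n$, and $\max\{\alpha,\rho_t\}\le2\mu\sqrt t$ for $t\ge n$. If $n\ge T$, Lemma~\ref{l:opt} applied to all $T$ rounds proves the claim. Otherwise it gives
\begin{equation}\label{eq:start}
R_n/n\le2\eps+2/T+4\mu\sqrt\Gamma .
\end{equation}

After round $n$ the index need not be optimistic, so we compare the algorithm with its own past. Let $\pi_t(s)$ be the arm of context $s$ that maximizes $U_t$. Let $s$ be an extra context, independent of the whole run. By Assumption~\ref{a:iid},
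\[
R_{t+1}-R_t=\E\Big[\max_{x\in s}r(x)-r(\pi_t(s))\Big],\qquad\bar\sigma_t:=\E\,\sigma_t(\pi_t(s))=\E\,\sigma_t(x_{t+1}).
\]
Lemma~\ref{l:width} and Jensen's inequality give $\sum_{t<T}\bar\sigma_t^2\le\Gamma$.

Fix $t\ge n$ and $0\le i<t$. On the event of Lemma~\ref{l:conf},
\begin{align*}
r(\pi_i(s))&\le U_t(\pi_i(s))+\eps+\rho_t\sigma_t(\pi_i(s))\le U_t(\pi_t(s))+\eps+\rho_t\sigma_t(\pi_i(s))\\
&\le r(\pi_t(s))+2\eps+(\alpha+\rho_t)\sigma_t(\pi_t(s))+\rho_t\big(4\sigma_i(\pi_i(s))+2\eps/\sqrt\lambda\big),
\end{align*}
where the last step also uses Lemma~\ref{l:width}. Outside that event the two rewards differ by at most $2$. Take expectations, average over $i<t$, and use $\frac1t\sum_{i<t}\bar\sigma_i\le\sqrt{\Gamma/t}$. This yields $R_{t+1}-R_t\le R_t/t+\delta_t$, where
\[
\delta_t=2\eps+2/T+4\mu\sqrt t\,\bar\sigma_t+8\mu\sqrt\Gamma+4\mu\eps\sqrt{t/\lambda}.
\]
Equivalently, $R_{t+1}/(t+1)\le R_t/t+\delta_t/(t+1)$. We sum from $n$ to $T-1$ and add \eqref{eq:start}. By Cauchy--Schwarz, $\sum_t\sqrt t\,\bar\sigma_t/(t+1)\le\sqrt{\Gamma\ell}$. Hence
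\[
\frac{R_T}T\le\Big(2\eps+\frac2T\Big)(1+\ell)+\mu\sqrt\Gamma\,\big(4+4\sqrt\ell+8\ell\big)+8\mu\eps\sqrt{T/\lambda}.
\]
For $\mu=\eps$ this is the stale bound. For the refreshed algorithm the last term is at most $8\mu$, and substituting $\mu=2\eps\sqrt{T/\lambda}$ gives the refreshed bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}

All constructions use the following conventions. We name an arm by its feature $\psi$, and $\phi_t=\psi$ unless stated otherwise. Rewards are noise-free unless stated otherwise. A \emph{forced} context offers copies of a single arm. A \emph{noise context} is a forced context with $\psi=0$ whose reward is a uniform random sign. The inputs of each context carry an identifier drawn uniformly from $[0,1]$, which $\psi$ ignores. Almost surely no identifier repeats, so $\phi_t$ can be changed on past inputs without affecting future ones.

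It suffices to give one instance for each term of $B$, capped at $T$. Lemma~\ref{l:needle} supplies the term $\eps\sqrt d\,T$. In the other three instances $\theta^*=e_1$.

\medskip\noindent\textbf{The term $\alpha\sqrt{dT}$, for both algorithms.} Let $\Delta=\frac18\min\{1,\alpha\sqrt{d/T}\}$. Every context offers the arm $0$ and the arms $u_j=-\Delta e_1+e_j/2$ for $2\le j\le d$. By Lemma~\ref{l:dec}, $\|\theta_t-\theta^*\|_{A_t}\le\sqrt\lambda\le\alpha/2$. At any time some $u_j$ has been played at most $2T/d$ times, and then
\[
\|u_j\|_{A_t^{-1}}\ge u_j^\top e_j/\|e_j\|_{A_t}\ge\tfrac12(\lambda+T/d)^{-1/2}.
\]
The index of this arm is at least $-\Delta+\frac\alpha4(\lambda+T/d)^{-1/2}>0$. The arm $0$ has index $0$, so it is never played, and $R_T=\Delta T$.

\medskip\noindent\textbf{The term $\eps^2T^{3/2}/\sqrt\lambda$, for the stale algorithm.} At the cost of a constant factor, assume $\eps\le1/2$. We may also assume $\eps\sqrt T\ge16\alpha$. Otherwise, since $\alpha\le12\sqrt{\lambda d\ell}$, this term is $O(\sqrt\ell\,\alpha\sqrt{dT})$ and the previous instance suffices. Put
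\[
\kappa=\sqrt{\lambda/T},\qquad\Delta=\min\big\{1,\ \eps^2\sqrt{T/\lambda}/32\big\}.
\]
There are two equally likely context types. The first is forced, with $\psi=\eps e_1+\kappa e_2$ and $\phi_t=\kappa e_2$, so its reward is $\eps$. The second offers a good arm $0$ and a bad arm $-\Delta e_1$. For $t\ge T/2$, the good arm is represented by $\phi_t=-\eps e_2$.

Every stored feature lies on a coordinate axis, so $A_t$ is diagonal. The first coordinate of $\theta_t$ lies in $[0,1]$, so the bad arm has index at least $-\Delta$. Let $N_t$ count the forced rounds. With probability at least $1/2$ we have $N_{T/2}\ge T/4$. On this event, let $t\ge T/2$ and suppose that the good arm has not been played after round $T/2$. Then
\[
e_2^\top\theta_t=\frac{\eps\kappa N_t}{\lambda+\kappa^2N_t}\ge\frac\eps8\sqrt{\frac T\lambda}.
\]
The index of the good arm is therefore at most $-\frac{\eps^2}8\sqrt{T/\lambda}+\alpha\eps/\sqrt\lambda\le-2\Delta$. By induction it is never played again, and $R_T\ge\frac12\cdot\frac T4\cdot\Delta$.

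\medskip\noindent\textbf{The term $\eps\sqrt d\,T^{3/2}/\sqrt\lambda$, for the refreshed algorithm.} We may assume $\alpha\sqrt{dT}\le T/10$, since otherwise the first instance has regret of order $T$. Then $T\ge1600\lambda d$. Put
\[
\kappa=\sqrt{\lambda d/T},\qquad\tau=\min\big\{\eps,\sqrt{\lambda/T}\big\},\qquad\Delta=\tfrac1{100}\min\big\{1,\eps\sqrt{dT/\lambda}\big\}.
\]
There are three equally likely context types: a forced arm $e_1$, a noise context, and a choice among $0$ and $u_j=-\Delta e_1+\kappa e_j$ for $2\le j\le d$. At time $t\ge T/2$, pick $j$ such that $u_j$ has been played at most $2T/d$ times. Set $\phi_t(x_i)=\tau\xi_ie_j$ for every past noise round $i$.

By Chebyshev's inequality, with probability at least $1-72/T\ge1/2$ each of the first two types occurs at least $T/9$ times in the first half. Work on this event, and let $t\ge T/2$. We have $(A_t)_{jj}\le\lambda+2T\kappa^2/d+T\tau^2\le4\lambda$, so $(A_t^{-1})_{jj}\ge1/(4\lambda)$. Also $A_t\succeq\lambda I+\frac T9e_1e_1^\top$, so $|(A_t^{-1})_{1j}|\le3/\sqrt{\lambda T}$. Thus
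\[
u_j^\top A_t^{-1}e_j\ge\frac{\sqrt d/4-3\Delta}{\sqrt{\lambda T}}\ge\frac{\sqrt d}{8\sqrt{\lambda T}}.
\]
In Lemma~\ref{l:dec} we have $\sum_iz_{t,i}\xi_i=\tau Ne_j$, where $N\ge T/9$ counts the noise rounds. Moreover $\|h_t\|_{A_t}\le2\sqrt\lambda\le\alpha$, so the bonus absorbs $h_t$. The index of $u_j$ is therefore at least $-\Delta+\frac\tau{72}\sqrt{dT/\lambda}>0$. The arm $0$ is never chosen in the second half, and $R_T\ge\frac12\cdot\frac T6\cdot\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:train}}

Let $\theta^*=(1/2,1/2)$, $\kappa=7\sqrt{\lambda/T}$ and $u=(-\Delta,\kappa)$. Since $\alpha\ge4\sqrt\lambda$, the hypotheses give $\kappa\le\Delta/4$ and $T\ge10^8\lambda$. There are four equally likely context types: a forced arm $e_1$, a forced arm $\kappa e_2$, a noise context, and a choice between $0$ and $u$. Playing $u$ costs $(\Delta-\kappa)/2\ge\Delta/4$.

Noise occurs only where $\psi=0$, so $v=\theta^*-\lambda V_H^{-1}\theta^*$ and $\|v\|^2\le1/2$. Hence Assumption~\ref{a:rep} holds with $\eps_t=\tau$. Since $\tau\sqrt T\le\sqrt\lambda$, Lemma~\ref{l:opt} with $n=T$ proves (a).

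Let $\mathcal E$ be the event that each type occurs at least $T/16$ times in the first $H$ rounds. By Chebyshev's inequality, its probability is at least $1-96/T\ge3/4$. For $t\ge H$ write $V_t=D_t+n_tuu^\top$, where $n_t\le T$ counts the plays of $u$ and $D_t$ is diagonal. On $\mathcal E$,
\[
(D_t)_{11}\ge T/16,\qquad4\lambda\le(D_t)_{22}\le50\lambda .
\]
In particular $V_t\succeq4\lambda I$, so both coordinates of $v$ lie in $[1/4,3/4]$.

For (c), let $f_i=\hat r_i-v^\top\psi_i$. Then $|f_i|\le1$, with equality in the noise rounds. The gradient step sets $g=\tau f_i$ on inputs with the identifier of round $i$, and $g=0$ elsewhere. It multiplies every residual by $1-\tau\|v\|^2$. On $\mathcal E$ the loss therefore drops by at least $\tau\|v\|^2\sum_if_i^2\ge\tau T/128$.

We prove (b) in three steps. Condition on $\mathcal F_H$, on the event that $\mathcal E$ holds and the loss drops by at least $2000\Delta\sqrt{\lambda T}$. This event has probability at least $1/4$.

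\emph{Step 1: the features correlate with the noise.} For $t\ge H$ we have $\sum_{i\le t}z_{t,i}\xi_i=Q_tv$, where $Q_t=\sum_{i\le t}g(x_i)\xi_i$. The noise-free rounds contribute at most $\|v-\theta^*\|_{V_H}^2\le\lambda$ to $\mathcal L(\psi)$. The contribution of the noise rounds drops by at most $2\|v\|^2Q_H$. Hence $Q_H\ge2000\Delta\sqrt{\lambda T}-\lambda$. The process $Q_t-Q_H$ is a martingale with variance at most $T\tau^2\le10^{-10}\lambda$. By Kolmogorov's inequality it stays above $-\lambda$, except with probability $10^{-10}$. Since $\Delta\sqrt{\lambda T}\ge28\lambda$, outside this exceptional event
\begin{equation}\label{eq:Q}
Q_t\ge1000\Delta\sqrt{\lambda T}\qquad\text{for all }t\ge H .
\end{equation}

\emph{Step 2: this correlation favors the bad arm.} The bounds on $D_t$ and $v$ give
\[
u^\top D_t^{-1}u\le\frac{13}T,\qquad u^\top D_t^{-1}v\ge\frac\kappa{200\lambda}-\frac{12\Delta}T\ge\frac{0.023}{\sqrt{\lambda T}}.
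\]
By the Sherman--Morrison formula,
\[
u^\top V_t^{-1}v=\frac{u^\top D_t^{-1}v}{1+n_tu^\top D_t^{-1}u}\ge\frac{0.0016}{\sqrt{\lambda T}}.
\]
Since $E_t\le10^{-5}\sqrt\lambda$, Lemma~\ref{l:dec} shows that $V_t^{1/2}A_t^{-1}V_t^{1/2}$ is within $3\cdot10^{-5}$ of $I$ in operator norm. Therefore
\[
|u^\top(A_t^{-1}-V_t^{-1})v|\le3\cdot10^{-5}\|u\|_{V_t^{-1}}\|v\|_{V_t^{-1}}\le\frac{6\cdot10^{-5}}{\sqrt{\lambda T}}.
\]
In a choice context the bad and good arms are represented by $z=u+g_1v$ and $z'=g_2v$, with $|g_1|,|g_2|\le\tau$. As $\tau\,v^\top A_t^{-1}v\le10^{-5}/\sqrt{\lambda T}$, we obtain
\begin{equation}\label{eq:dir}
(z-z')^\top A_t^{-1}v\ge\frac1{1000\sqrt{\lambda T}}.
\end{equation}

\emph{Step 3: comparing the indices.} Apply Lemma~\ref{l:dec}, with $\|h_t\|_{A_t}\le2\sqrt\lambda\le\alpha$. The index of the bad arm exceeds that of the good arm by at least
\[
(z-z')^\top\theta^*+Q_t(z-z')^\top A_t^{-1}v-2\alpha\|z'\|_{A_t^{-1}}\ \ge\ -\frac\Delta2-2\tau+\Delta-\frac{2\alpha\tau}{\sqrt\lambda},
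\]
by \eqref{eq:Q} and \eqref{eq:dir}. This is positive, because $2\tau+2\alpha\tau/\sqrt\lambda\le3\cdot10^{-5}\alpha/\sqrt T<\Delta/2$. So, outside the exceptional event, the bad arm is played in every choice context of the second half. The conditional expected number of such plays is at least $T/8-10^{-10}T\ge T/9$. Hence $R_T\ge\frac14\cdot\frac T9\cdot\frac\Delta4$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Let $\Delta=10^{-3}\min\{1,\sqrt{\eps d/\ell}\}$. Suppose first that $\Delta<\eps$. Offer the two arms $\pm\eps e_1$ in random order, with $\theta^*=e_1$ and $\phi_t=0$. The rule cannot see the order, so $R_T=\eps T\ge\Delta T$.

Now let $\Delta\ge\eps$, and draw $j$ uniformly from $\{1,\dots,d\}$. Every context offers the arms $\Delta e_1,\dots,\Delta e_d$, and $\theta^*=e_j$. Let the $y_t$ be uniform signs and the $\chi_t$ be Bernoulli$(\Delta)$ variables, all independent. The reward is $\hat r_t=1$ if arm $j$ is played and $\chi_t=1$, and $\hat r_t=y_t$ otherwise. Thus arm $j$ has mean $\Delta$ and the others have mean zero.

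The representation is defined as follows. Suppose that at time $t$ the history satisfies the hypotheses of Lemma~\ref{l:mask} with $22\Delta D/t\le\eps$. Then we set $\phi_t(x_i)=z_i$ for $i\le t$. In all other cases, and on all other inputs, $\phi_t=\psi$. For each $j$ this is an $\eps$-instance.

Consider the \emph{null run}, in which the rule uses the same internal randomness but has features $\psi$ and rewards $y_t$. Its actions $a_t$ are independent of $j$ and of the $\chi_t$. Let $F_t$ indicate that $a_t=j$, $\chi_t=1$ and $y_t=-1$. Then $\E F_t=\Delta/(2d)$. Put $D_t=\sum_{i\le t}F_i$, and consider three events.
\begin{enumerate}
\item[(i)] $D_t=0$ for all $t<160d$. This fails with probability at most $80\Delta\le0.08$.
\item[(ii)] $D_t\le\eps t/(22\Delta)$ for all $t\le T$. Since $D_t/t\le\sum_{i\le T}F_i/i$, Markov's inequality bounds the failure probability by $11\Delta^2\ell/(\eps d)<0.001$.
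\item[(iii)] $\sum_k|\sum_{i\le t:a_i=k}y_i|\le t/4$ for all $t\ge160d$. The left side is the maximum of the martingales $\sum_{i\le t}c_{a_i}y_i$ over $c\in\{\pm1\}^d$. By Azuma's inequality, the failure probability is at most $\sum_{t\ge160d}2^de^{-t/32}<0.01$.
\end{enumerate}

When all three events hold, the actual run takes the same actions as the null run. To see this, suppose the actions agree through round $t$. If $D_t=0$, the statistics agree. If $D_t\ge1$, then $t\ge160d$ by (i), and $D_t\le t/22$ by (ii). By (ii) and (iii) the representation uses Lemma~\ref{l:mask}, so $(A_t,b_t)$ again equals its value in the null run. The offered features agree, and the squared rewards sum to $t$ in both runs. So the next actions agree as well.

The null run plays an arm other than $j$ in $T(1-1/d)\ge T/2$ rounds in expectation. The regret averaged over $j$ is therefore at least $\Delta(T/2-T/10)$, and some $j$ attains this bound. \qed

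\subsection{Proof of Corollary~\ref{cor}}

For the stale algorithm take $\lambda=\sum_{t<T}\eps_t^2\le T^{1-2\gamma}\ell$. For the refreshed algorithm take $\lambda=T^{1-\gamma}$, so that $(t+1)\eps_t\le\lambda$ and \eqref{eq:small} holds. In both cases $1\le\lambda\le T$ and $\rho_t\le\alpha/2+2\sqrt\lambda\le\alpha$. Also $\sum_{t<T}\eps_t\le T^{1-\gamma}\ell$. Lemma~\ref{l:opt} with $n=T$ gives the upper bounds. Every $T^{-\gamma}$-instance is admissible, so Lemma~\ref{l:needle} and Theorem~\ref{thm:any} give the lower bounds. \qed

\section{Proof of Technical Lemmas}\label{app:lemmas}

We use two standard facts. Let $u_i\in\R^d$ satisfy $\|u_i\|\le2$, and let $W_t=\lambda I+\sum_{i\le t}u_iu_i^\top$. Then $\log\det(W_T/\lambda)\le d\ell$. Since $x\le3\log(1+x)$ on $[0,4]$, the matrix determinant lemma gives
\begin{equation}\label{eq:pot}
\sum_{i\le T}\|u_i\|^2_{W_{i-1}^{-1}}\le3\log\det(W_T/\lambda)\le3d\ell .
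\end{equation}

\begin{lemma}[Theorem 1 in \citealp{abbasi}]\label{l:sn}
Suppose that, for some filtration, $(u_i)$ is predictable and $(\xi_i)$ is adapted and conditionally $1$-sub-Gaussian. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{i\le t}u_i\xi_i\Big\|_{W_t^{-1}}^2\le\log\det(W_t/\lambda)+2\log(1/\delta).
\]
\end{lemma}

Our noise is $1$-sub-Gaussian by Hoeffding's lemma, and $|\xi_i|\le2$. For $\delta=1/T$ and $t\le T$, the right side above is at most $3d\ell$.

\subsection{Proof of Lemma~\ref{l:dec}}

Write $\hat r_i=z_{t,i}^\top\theta^*+\zeta_i+\xi_i$, where $\zeta_i=\theta^{*\top}(\psi_i-z_{t,i})$. Then \eqref{eq:stats} gives the identity with $h_t=A_t^{-1}(\sum_iz_{t,i}\zeta_i-\lambda\theta^*)$. For every $u$, Cauchy--Schwarz gives $u^\top\sum_iz_{t,i}\zeta_i\le\|u\|_{A_t}E_t$. Hence $\|\sum_iz_{t,i}\zeta_i\|_{A_t^{-1}}\le E_t$. Also $\lambda\|\theta^*\|_{A_t^{-1}}\le\sqrt\lambda$. The last claim is the triangle inequality in $\R^{d+t}$ for the vectors $(\sqrt\lambda u,(z_{t,i}^\top u)_i)$ and $(\sqrt\lambda u,(\psi_i^\top u)_i)$. \qed

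\subsection{Proof of Lemma~\ref{l:conf}}

Since $|\theta^{*\top}\phi_t(x)-r(x)|\le\eps_t$, it suffices to show $\|\theta_t-\theta^*\|_{A_t}\le\rho_t$.

Stale features are known before their rewards are drawn. So Lemma~\ref{l:sn} applies with $u_i=\phi_{i-1}(x_i)$, and Lemma~\ref{l:dec} gives $\|\theta_t-\theta^*\|_{A_t}\le\sqrt{3d\ell}+\sqrt\lambda+E_t\le\rho_t$.

For refreshed features, \eqref{eq:small} gives $E_t\le\sqrt\lambda$. The last claim of Lemma~\ref{l:dec} then implies
\begin{equation}\label{eq:equiv}
V_t/4\preceq A_t\preceq4V_t .
\end{equation}
Applying Lemma~\ref{l:sn} with $u_i=\psi_i$, we get
\[
\Big\|\sum_iz_{t,i}\xi_i\Big\|_{A_t^{-1}}\le2\Big\|\sum_i\psi_i\xi_i\Big\|_{V_t^{-1}}+\frac1{\sqrt\lambda}\sum_i\|z_{t,i}-\psi_i\|\,|\xi_i|\le2\sqrt{3d\ell}+\frac{2t\eps_t}{\sqrt\lambda}.
\]
Adding $\|h_t\|_{A_t}\le2\sqrt\lambda$ gives at most $\rho_t$. \qed

\subsection{Proof of Lemma~\ref{l:width}}

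For stale features the first claim follows from \eqref{eq:pot}. For refreshed features, \eqref{eq:equiv} and \eqref{eq:small} give
\[
\sigma_t(x_{t+1})^2\le8\|\psi_{t+1}\|_{V_t^{-1}}^2+\frac2{t+1},
\]
and the sum over $t<T$ is at most $24d\ell+2\ell\le\Gamma$.

For $i\le t$ we have $A_t\succeq A_i$ in the stale case, and $A_t\succeq V_t/4\succeq V_i/4\succeq A_i/16$ in the refreshed case. In both cases
\[
\sigma_t(x)\le\|\phi_i(x)\|_{A_t^{-1}}+\frac{\|\phi_t(x)-\phi_i(x)\|}{\sqrt\lambda}\le4\sigma_i(x)+\frac{\eps_i+\eps_t}{\sqrt\lambda},
\]
which is the second claim. \qed

\subsection{Proof of Lemma~\ref{l:opt}}

Work on the event of Lemma~\ref{l:conf}. For $t<n$, every arm $x$ offered in round $t+1$ satisfies
\[
r(x)\le U_t(x)+\eps_t\le U_t(x_{t+1})+\eps_t\le r(x_{t+1})+2\eps_t+2\alpha\sigma_t(x_{t+1}).
\]
Sum over $t$, and apply Cauchy--Schwarz and Lemma~\ref{l:width}. The complement of the event contributes at most $2n/T$. \qed

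\subsection{Proof of Lemma~\ref{l:needle}}

Let $K=2T$ and $\nu=\sqrt{8\log(K)/d}$. There are unit vectors $u_1,\dots,u_K\in\R^d$ with $|u_k^\top u_j|\le\nu$ for $k\ne j$. This is Lemma 3.1 of \citet{lsw} when $d\le K$, and it is trivial otherwise. Put $\Delta=\min\{1,\eps/\nu\}$ and represent arm $k$ by $\phi_t(k)=\Delta u_k$.

Draw $j$ uniformly. Set $\theta^*=u_j$, $\psi(j)=\Delta u_j$, and $\psi(k)=\Delta(u_k-(u_k^\top u_j)u_j)$ for $k\ne j$. With noise-free rewards this is an $\eps$-instance in which arm $j$ pays $\Delta$ and all other arms pay zero. The run does not depend on $j$ until arm $j$ is played. So with probability at least $1/2$ it is never played, and $R_T\ge\Delta T/2$ for some $j$. \qed

\subsection{Proof of Lemma~\ref{l:mask}}

If $D=0$, take $z_i=\psi_i$. Otherwise, let $\mathbf 1_k\in\R^t$ be the indicator of the rounds with $a_i=k$, and let $N\ge D$ be the number of rounds with $a_i=j$. The matrix with rows $\psi_i^\top$ has columns $\Delta\mathbf 1_k$. We will change only column $j$.

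Form as many disjoint pairs as possible of rounds with the same arm and opposite values of $\hat r$. The number of unpaired rounds is $\sum_k|\mathbf 1_k^\top\hat r|\le t/4+2D\le t/2$, so $M\ge t/2$ rounds are paired. Let $q_i=\hat r_i/\sqrt M$ in paired rounds and $q_i=0$ in the others. Then $q$ is a unit vector orthogonal to every $\mathbf 1_k$, and $q^\top\hat r=\sqrt M$. For $p\in[0,1]$, replace column $j$ by
\[
c(p)=\Delta\big(\sqrt{1-p^2}\,\mathbf 1_j-p\sqrt N\,q\big).
\]
This column has the same norm as before and is orthogonal to the other columns. So the Gram matrix is unchanged.

It remains to lower the inner product of this column with $\hat r$ by exactly $2\Delta D$. Let $p_1=4D/\sqrt{Nt}\le4\sqrt{D/t}<1$. Using $1-\sqrt{1-p^2}\le p^2$, we find
\[
(c(p_1)-c(0))^\top\hat r\le\Delta\big(p_1^2N-p_1\sqrt{Nt/2}\big)=\Delta\Big(\frac{16D^2}t-2\sqrt2\,D\Big)\le-2\Delta D .
\]
By continuity, some $p\in[0,p_1]$ gives a change of exactly $-2\Delta D$. For this $p$, each entry of the column moves by at most
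\[
\Delta\big(p_1^2+p_1\sqrt{N/M}\big)\le\Delta\,(16+4\sqrt2)\frac Dt\le\frac{22\Delta D}t .
\]
The rows of the new matrix are the required vectors $z_i$. \qed

\end{document}
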